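# In almost all shallow sigmoidal network optimization landscapes, there are only finitely many efficient critical points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benning and Dereich showed that for a Gaussian random target the mean squared error of a shallow sigmoid or tanh network is almost surely Morse on the efficient domain. This domain is not compact, so their theorem does not say whether the isolated critical points are finite in number. We prove that they are, for every width and input dimension, without regularization or bounds on the weights. We assume a positive Lipschitz input density on a strongly convex body and a $C^2$ target. In dimension one a continuous target suffices. The conclusion holds on an open dense set of targets that has full measure under every Gaussian law of full support. Consequently all critical points, redundant ones included, realize only finitely many functions. Some regularity is necessary: if the target is singular at one point, a single neuron can almost surely have infinitely many strongly convex local minima.

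**Key words and phrases.** Shallow network, critical point, Morse function, Gaussian target, blow-up analysis, Pohozaev identity

## 1 Introduction

When gradient flow training of an artificial neural network converges, it ends in a critical point of the cost. A basic property of the landscape is therefore the number of functions that training can produce. Benning and Dereich (2025) divide the parameters of a shallow network into *efficient* and *redundant* ones, and show that for almost all regression problems the efficient critical points are non-degenerate. These points are then isolated, but they may still accumulate where neurons merge, saturate or turn into step functions. We ask whether this happens: **does a typical landscape have only finitely many efficient critical points?**

For a finite sample the answer is known. Sontag (1996) proved that for generic data the critical points of a shallow tanh network realize finitely many functions. His proof uses the tameness of finite expressions in exponentials, and his bound grows with the sample size. Some growth is unavoidable (Auer, Herbster and Warmuth, 1996). For polynomial activations the problem is algebraic and leads to the Euclidean distance degree (Graziani, 2026).

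Less is known for continuous input distributions. Critical points have been classified for affine targets of one variable and particular activations (Cheridito, Jentzen and Rossmannek, 2021; Ibragimov, Mukhammadiev and Salimova, 2026). For ReLU networks, Ibragimov, Jentzen, Kröger and Riekert (2022) prove finiteness for one input, one neuron and a piecewise polynomial target. They also give a target for which wider networks have uncountably many locally minimal realizations.

Sigmoidal networks of fixed width do not form a closed set (Petersen, Raslan and Voigtlaender, 2021). Bioli, Gonnella, Marcati and Pichi (2026) show that parameters stay bounded if the networks converge to an efficient network of the same width. For a sequence of critical points, the difficulty is to exclude all other limits. We know of no earlier finiteness theorem for sigmoidal networks of arbitrary width under a continuous input distribution.

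**Definition 1.1 (Shallow network).** Let $\sigma(t)=1/(1+e^{-t})$. A parameter of width $n\ge0$ is a tuple $\theta=(a_0,(a_j,w_j,b_j)_{j=1}^n)\in\mathbb R^{P_n}$, where $w_j\in\mathbb R^d$ and $P_n=n(d+2)+1$. Its *response* is
$$\Psi_\theta=a_0+\sum_{j=1}^n a_j\sigma_j,\qquad \sigma_j(x)=\sigma(w_j\cdot x+b_j).$$
The *efficient domain* $\mathcal E_n$ is given by $a_j\neq0$ and $w_j\ne0$ for $j\geq 1$, and $(w_i,b_i)\ne\pm(w_j,b_j)$ for $i\neq j$.

Since $\tanh t=2\sigma(2t)-1$, all our results hold equally for tanh.

**Definition 1.2 (Regular setting).** The *regular setting* consists of

- a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior, whose boundary is $C^2$ with positive principal curvatures (an interval if $d=1$),
- an input distribution $\mu$ on $\Omega$ with a strictly positive Lipschitz density $p$, and
- the target space $\mathcal C$, which is $C(\Omega)$ if $d=1$ and $C^2(\Omega)$ if $d\ge2$.

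Inner products and norms refer to $L^2(\mu)$. The *cost* of a target $f$ is $J_f(\theta)=\|\Psi_\theta-f\|^2$. A Gaussian random element of $\mathcal C$ is *universal* if its law has full support.

Label noise only adds a constant to the cost. Universal targets include the field with squared exponential covariance and, for $d=1$, Brownian motion with an independent standard normal initial value.

**Theorem 1.3 (Almost all landscapes have finitely many efficient critical points).** *In the regular setting there is, for every $n$, an open dense set $\mathcal G_n\subset\mathcal C$ with the following properties.*

1. *For $f\in\mathcal G_n$, the cost $J_f$ has finitely many critical points in $\mathcal E_n$, and all are non-degenerate.*
2. *The number of these points of any given Morse index is locally constant on $\mathcal G_n$.*
3. *Every universal Gaussian target lies in $\mathcal G_n$ almost surely.*

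In particular, the Hessians at all efficient minimizers have a common positive lower bound. The redundant domain contributes finitely many further responses.

**Corollary 1.4.** *For a universal Gaussian target, almost surely and for every width $n$, the critical points of the cost on all of $\mathbb R^{P_n}$ have only finitely many responses and finitely many cost values.*

The number of minimizers has no deterministic bound, and finiteness does not follow from the Morse property.

**Theorem 1.5 (Many efficient minimizers).**

1. *In the regular setting, for all $n,M\ge1$ there is a non-empty open set of targets with at least $M$ non-degenerate local minima in $\mathcal E_n$ that have distinct responses.*
2. *Let $\mu$ be uniform on $[-1,1]$. There is $f_0\in L^2(\mu)$, smooth outside the origin, such that for every universal Gaussian $\mathbf g$ in $C([-1,1])$ the cost $J_{f_0+\mathbf g}$ almost surely has infinitely many non-degenerate local minima in $\mathcal E_1$.*

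**Remark 1.6 (Origin of the ideas).** Extending a cost to a compactified model class is familiar from rational approximation (Baratchart, Olivi and Wielonsky, 1992). Dereich, Jentzen and Kassing (2023) showed that discontinuous limits of ReLU networks are not optimal. We need a related statement for all critical points, and obtain it from dilation identities in the spirit of Pohozaev (1965).

**Remark 1.7 (Scope).** The proof is by compactness and gives no estimate for the number of critical points. For $d\ge2$ it does not cover domains with corners.

**Outline.** In Section 2 we describe the exceptional targets, show that they form a null set, and reduce Theorem 1.3 to a statement about diverging inner weights. Section 3 constructs a well-conditioned basis for networks with such weights. Section 4 uses this basis to prove the statement. Section 5 proves Theorem 1.5.

## 2 The efficient critical points form a finite set

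We use the following result of Benning and Dereich (2025, Theorem 3.3), which extends work of Sussmann (1992) and Fukumizu (1996).

**(LI)** *If the $w_j$ are non-zero and the $(w_j,b_j)$ are distinct up to sign, then the functions $1$ and $x^\alpha\sigma^{(l)}(w_j\cdot x+b_j)$, for all $j$, $\alpha$ and $l\ge0$, are linearly independent on every non-empty open set.*

Write $\sigma_j'(x)=\sigma'(w_j\cdot x+b_j)$. For $\theta\in\mathcal E_n$, the spaces
$$V_\theta=\operatorname{span}\{1,\sigma_j\},\qquad T_\theta=\operatorname{span}\{1,\sigma_j,\sigma_j',x_i\sigma_j'\}$$
have dimensions $n+1$ and $P_n$, and
$$\nabla J_f(\theta)=0\iff f-\Psi_\theta\perp T_\theta. \tag{2.1}$$
Since $\sigma(-t)=1-\sigma(t)$, we may *flip* the sign of $(w_j,b_j)$ and adjust the outer weights without changing $\Psi_\theta$, $V_\theta$ or $T_\theta$.

We will show that a sequence of critical points can leave every compact subset of $\mathcal E_n$ only if the target solves a system with more equations than unknowns.

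### 2.1 Limits with bounded inner weights

**Lemma 2.1 (Analytic frames).** *Let $\mathfrak B$ be a Banach space and $U\subset\mathbb R^\kappa$ open and connected. Let $\phi_1,\dots,\phi_l:U\to\mathfrak B$ be analytic and linearly independent at some point. Then every $\eta_0\in U$ has a neighborhood covered by finitely many sets $\pi(Q)$, where*

- *$Q\subset\mathbb R^\kappa$ is a compact cube and $\pi$ is analytic near $Q$, with $\det D\pi\not\equiv0$, and*
- *there are $\mathfrak B$-valued maps $e_1,\dots,e_l$, analytic near $Q$, that are linearly independent at every $t$ and whose span contains all $\phi_j(\pi(t))$.*

*Proof.* For a tuple $\lambda=(\lambda_1,\dots,\lambda_l)$ of continuous functionals put $g_\lambda=\det(\lambda_i(\phi_j))$. The ring of analytic germs along a compact cube is Noetherian (Frisch, 1967). Hence, near $\eta_0$, finitely many $g_\lambda$ generate the non-zero ideal generated by all of them.

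By principalization (Hironaka, 1964; Bierstone and Milman, 1997), there is a proper analytic map $\pi$ from a manifold onto a neighborhood of $\eta_0$ with two properties. It is a local isomorphism on a dense open set. Around each point, in suitable coordinates $t$ centered there, the pulled-back ideal is generated by a monomial $t^\alpha$.

Fix such coordinates. For some $\lambda$, the function $g_\lambda\circ\pi$ equals $t^\alpha$ times a unit. Let $\psi_i=\sum_jC_{ij}\phi_j$, where the $C_{ij}$ are the cofactors of $(\lambda_i(\phi_j))$. For any functional $\nu$, the function $\nu(\psi_i)$ is the determinant obtained by replacing $\lambda_i$ with $\nu$, so it lies in the ideal. The Taylor series of $\psi_i\circ\pi$ therefore contains only multiples of $t^\alpha$, and $e_i=(\psi_i/g_\lambda)\circ\pi$ is analytic near $0$.

The identities $\lambda_j(e_i)=\delta_{ij}$ and $\phi_j\circ\pi=\sum_i\lambda_i(\phi_j\circ\pi)e_i$ hold on a dense set by Cramer's rule, and thus everywhere. By properness, finitely many cubes suffice. ∎

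For $b\le0$ put $q=e^b\in(0,1]$. Dividing $\sigma(w\cdot x+b)$ and $\sigma'(w\cdot x+b)$ by $q$ gives
$$\frac{e^{w\cdot x}}{1+qe^{w\cdot x}}\quad\text{and}\quad\frac{e^{w\cdot x}}{(1+qe^{w\cdot x})^2}.$$
These are analytic $C^2(\Omega)$-valued functions of $(w,q)$ near $\mathbb R^d\times[0,1]$. Apply Lemma 2.1 to the resulting generators of $V_\theta$, and then again to the pulled-back generators of $T_\theta$.

For every width we obtain, and now fix, countably many charts $(Q,\pi)$. Finitely many of them cover any given compact subset of $(\mathbb R^d\times[0,1])^n$. Each chart carries analytic frames spanning spaces $V(t)$ and $T(t)$ of dimensions $n+1$ and $P_n$. These equal $V_\theta$ and $T_\theta$ whenever $\pi(t)$ is the inner parameter of an efficient $\theta$. For $n=0$ both spaces consist of the constants.

**Definition 2.2 (Configurations and exceptional targets).** A *configuration* of width $n\ge0$ is a pair $(t,R)$ with $\pi(t)\in(\mathbb R^d\times[0,1])^n$ and $R\in V(t)$. It is *stationary* for $f$ if $r:=f-R\perp T(t)$. It is *singular* if $\pi(t)$ is a zero of
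$$\Delta=\prod_jq_j|w_j|^2\prod_{i<j}|w_i-w_j|^2|w_i+w_j|^2,$$
or if $\Delta(\pi(t))\ne0$ and some $\sigma_j$ has coefficient zero in $R$.

A target $f$ is *exceptional* if it has a degenerate efficient critical point of some width, or a stationary configuration of some width with one of the following properties.

- **(E1)** The configuration is singular.
- **(E2)** There is a half-space $H^+$, whose boundary $H$ meets the interior of $\Omega$, with $\int_{H^+}r\,d\mu=0$ and $\int_{H\cap\Omega}r\ell p\,d\mathcal H^{d-1}=0$ for all affine $\ell$.
- **(E3)** There is $\xi\in\partial\Omega$ at which $r$ and its tangential gradient $\nabla_Tr$ vanish. For $d=1$ this means $r(\xi)=0$.

### 2.2 Exceptional targets form a null set

The next lemma is a standard transversality argument.

**Lemma 2.3.** *Let $\mathbf f$ be universal Gaussian and $Z\subset\mathbb R^\kappa$ open. Let $\Phi_f(z)=\Lambda(z)f-c(z)$, where each $\Lambda(z):\mathcal C\to\mathbb R^l$ is linear, continuous and onto.*

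1. *If $l>\kappa$ and every $\Phi_f$ is locally Lipschitz, then almost surely $\Phi_{\mathbf f}$ has no zero.*
2. *If $l=\kappa$ and every $\Phi_f$ is $C^1$, then almost surely $D\Phi_{\mathbf f}$ is invertible at every zero.*

*Proof.* It suffices to work near one point of $Z$. The Cameron–Martin space is dense (Bogachev, 1998, Theorem 3.6.1). It thus contains orthonormal vectors $v_1,\dots,v_l$ for which the matrix $M(z)=(\Lambda(z)v_i)_i$ is invertible near that point.

Write $\mathbf f=\mathbf f'+\sum_i X_iv_i$, with $X$ standard normal and independent of $\mathbf f'$. Then $\Phi_{\mathbf f}=M(X-\Xi)$, where $\Xi=-M^{-1}\Phi_{\mathbf f'}$. Condition on $\mathbf f'$. In case 1, a zero requires $X$ to lie in the range of $\Xi$, which is Lebesgue null. In case 2, a degenerate zero makes $X$ a critical value of $\Xi$, and Sard's theorem applies. ∎

**Proposition 2.4.** *A universal Gaussian target is almost surely not exceptional.*

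*Proof.* Lemma 2.3(2) for $\nabla J_f$ excludes degenerate efficient critical points, as in Benning and Dereich (2025, Theorem 1.7). Now fix a width $n$ and a chart, and put $P=P_n$. Configurations have $P$ parameters, and stationarity consists of $P$ independent equations.

(E1). The zero set of the non-zero analytic function $\Delta\circ\pi$ lies in countably many smooth hypersurfaces. A vanishing outer weight also removes one parameter. So there are $P$ equations in $P-1$ unknowns, and Lemma 2.3(1) applies.

(E2). The hyperplane adds $d$ unknowns and $d+1$ equations. All $P+d+1$ functionals are independent. Indeed, those on $H$ are independent singular measures, the one on $H^+$ has a discontinuous density, and the others have independent continuous densities.

For $d\ge2$ the equations are locally Lipschitz, because the integrands are Lipschitz and sections of $\Omega$ through its interior vary in a Lipschitz manner. Lemma 2.3(1) applies. For $d=1$ write $H=\{\tau\}$ and omit the equation $r(\tau)=0$. This leaves a $C^1$ system of $P+1$ equations in $P+1$ unknowns. The omitted equation says that its $\tau$-derivative vanishes, which Lemma 2.3(2) excludes.

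(E3). The point $\xi$ adds $d-1$ unknowns and $d$ locally Lipschitz equations. The new functionals are independent and supported at $\xi$, so they are also independent of the old ones. Lemma 2.3(1) applies. ∎

### 2.3 Proof of Theorem 1.3

The main work is the following deterministic statement, which we prove in Sections 3 and 4.

**Proposition 2.5 (Diverging weights).** *Let $f_k\to f$ in $\mathcal C$, and let $\theta_k\in\mathcal E_n$ be critical for $J_{f_k}$. If the inner weights $w_j$ of $\theta_k$ are unbounded, then $f$ has a stationary configuration satisfying (E2) or (E3).*

*Proof of Theorem 1.3.* Let $f$ be non-exceptional, let $f_k\to f$, and let $\theta_k\in\mathcal E_n$ be critical for $J_{f_k}$. We claim that a subsequence converges in $\mathcal E_n$.

By Proposition 2.5 the $w_j$ are bounded. After flips, $b_j\le0$. Along a subsequence the inner parameters then equal $\pi(t_k)$ in a single chart, with $t_k\to t$. By (2.1), $\Psi_{\theta_k}$ is the orthogonal projection of $f_k$ onto $V(t_k)$. It therefore converges to some $R\in V(t)$, and $(t,R)$ is stationary for $f$. This configuration is not singular. Hence the $b_j$ have finite limits, the outer weights converge by (LI), and the limit is efficient. This proves the claim.

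Let $\mathcal G_n$ be the set of targets $f$ such that

- the critical points of $J_f$ in $\mathcal E_n$ are non-degenerate, and
- one compact subset of $\mathcal E_n$ contains the efficient critical points of all targets near $f$.

For $f\in\mathcal G_n$ the efficient critical points are isolated and lie in a compact set, so they are finite in number. By the implicit function theorem, each persists uniquely and with the same index under small changes of $f$. By compactness, no others appear. Thus $\mathcal G_n$ is open and has properties 1 and 2.

By the claim, $\mathcal G_n$ contains all non-exceptional targets, so Proposition 2.4 gives property 3. Density follows because universal Gaussian targets exist. ∎

*Proof of Corollary 1.4.* We prune as in Benning and Dereich (2025, Section 6.2). Given a critical parameter, delete the neurons with $a_j=0$ and absorb those with $w_j=0$ into $a_0$. Then merge neurons that agree up to a flip, and delete any whose outer weight has become zero. The response is unchanged. Each remaining neuron originally had a non-zero outer weight, so the orthogonality in (2.1) holds. Every critical response therefore belongs to an efficient critical point of width at most $n$. ∎

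## 3 The structure of networks with diverging weights

In this section and the next we assume the hypotheses of Proposition 2.5 and usually suppress the index $k$. We pass to subsequences finitely often without comment, so that every real sequence we meet has a limit in $[-\infty,\infty]$. Constants in $\lesssim$ and $\asymp$, and constants $c,C>0$, do not depend on $k$.

Outer weights may diverge and cancel on many scales. Our goal is a basis of $V_\theta$ in which this cancellation disappears.

### 3.1 Windows

For a unit vector $\omega$, let $\xi_\omega\in\partial\Omega$ have outer normal $\omega$, and define the depth $z_\omega(x)=\omega\cdot(\xi_\omega-x)$. The curvature assumption gives, for $x\in\Omega$,
$$|x-\xi_\omega|^2\lesssim z_\omega(x),\qquad|\xi_\omega-\xi_{\omega'}|\asymp|\omega-\omega'|,\qquad 0\le z_{\omega'}(\xi_\omega)\lesssim|\omega-\omega'|^2. \tag{3.1}$$
We also have the identity
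$$z_{\omega'}(x)-z_\omega(x)=z_{\omega'}(\xi_\omega)-(\omega'-\omega)\cdot(x-\xi_\omega). \tag{3.2}$$

Call neuron $j$ *soft* if $w_j$ is bounded and *sharp* if $|w_j|\to\infty$. For a sharp neuron write
$$w_j\cdot x+b_j=\frac{\tau_j-z_{\omega_j}(x)}{\varepsilon_j},\qquad \varepsilon_j=|w_j|^{-1},\quad\omega_j=\varepsilon_jw_j.$$
Choose an interior point $x_*$ at which none of the numerators tends to zero. Flip the sharp neurons so that all these limits are negative, and flip the soft ones so that $b_j\le0$.

**Definition 3.1 (Window).** A *window* is a sequence $W=(\omega,s,\delta)$ with $0<\delta\le s$ and $\lim(s-z_\omega(x_*))<0$, such that either $\delta=s$ (a *cap window*) or $\delta=o(s)$ (a *slab window*). Its coordinates $(y,u)$ are defined by
$$x=\xi_\omega-(s-\delta u)\omega+\sqrt s\,y,\qquad y\in\omega^\perp.$$
Its *volume* is the Jacobian $v=\delta s^{(d-1)/2}$.

We identify $\omega^\perp$ with $\mathbb R^{d-1}$ through convergent orthonormal bases. For $d=1$ the variable $y$ is absent. Note that $u=(s-z_\omega)/\delta$. By (3.1), on $\Omega$,
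$$|y|^2\le|x-\xi_\omega|^2/s\lesssim1+|u|. \tag{3.3}$$
Thus $e^{-c|u|}$ times any polynomial has an integrable majorant independent of $k$.

In these coordinates $\Omega$ converges locally to a convex set $\Omega_W$, whose interior meets $\{u=0\}$.

- For a slab window, $\Omega_W=D\times\mathbb R$ with $D$ a convex body.
- For a cap window with $s\to0$, it is a paraboloid $\{\mathcal Q(y)\le2(1-u)\}$ with $\mathcal Q$ a positive definite quadratic form.
- For any other cap window, it is an affine image of $\Omega$.

The density converges locally uniformly to a positive function, again denoted by $p$. For a slab window this function depends only on $y$.

**Lemma 3.2 (Comparison of windows).** *For windows $W,W'$ put $\rho=\rho(W,W')=|s-s'|+\sqrt s\,|\omega-\omega'|$. In the coordinates of $W$,*
$$\delta'u'=\delta(\omega\cdot\omega')u+B_0+B_1\cdot y.$$
*With $B=|B_0|+|B_1|$, the following hold.*

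1. *If $\rho\lesssim s$ or $B\lesssim s$, then $B\asymp\rho$.*
2. *If $\delta'\lesssim s$ and $\rho/(\delta+\delta')\to\infty$, then for almost every $y$ the function $u'$ tends to $+\infty$ or to $-\infty$, locally uniformly in $u$.*
3. *Suppose $\delta'+\rho\lesssim\delta$, in which case we call $W'$ **nested** in $W$. Then $\delta'u'/\delta$ converges to a non-constant affine function of $(y,u)$, and on $\Omega$*
$$|u|\lesssim1+|u'|,\qquad|\sigma(u')-\sigma(u)|\lesssim e^{-c|u|}.$$

*Proof.* The formula holds with $B_0=s'-z_{\omega'}(\xi_\omega)-s\,\omega\cdot\omega'$ and $B_1=\sqrt s\,\omega'^\perp$, where $\omega'^\perp$ is the component of $\omega'$ orthogonal to $\omega$. By (3.1),
$$B_0=s'-s+O(|\omega-\omega'|^2). \tag{3.4}$$

(1) If $\rho\lesssim s$, then $|\omega-\omega'|^2\le\rho^2/s\lesssim\rho$, so $B\lesssim\rho$.

Now suppose $B\lesssim s$. We show $\rho\lesssim B$. Since $\rho$ is bounded, we may assume $B\to0$. Then $|\omega'^\perp|^2\le B^2/s\lesssim B\to0$. If $\omega+\omega'\to0$, we would have
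$$\lim B_0=\lim(s-z_\omega(x_*))+\lim(s'-z_{\omega'}(x_*))<0,$$
which is impossible. Hence $|\omega-\omega'|\asymp|\omega'^\perp|$, and (3.4) gives $\rho\lesssim B$. Each of the two hypotheses thus implies the other, and (1) follows.

(2) By (1), $B/(\delta+\delta')\to\infty$. Moreover, $(B_0+B_1\cdot y)/B$ converges to an affine function that is not identically zero. The assertion holds outside its zero set.

(3) The coefficients of $\delta'u'/\delta$ are bounded by (1). Its gradient is bounded away from zero because $\delta\lesssim\sqrt s$. By (3.1)–(3.3), $|\delta'u'/\delta-u|\lesssim(1+|u|)^{1/2}$ on $\Omega$. For large $|u|$, therefore, $u'$ has the sign of $u$ and $|u'|\ge c|u|$. ∎

Call $W$ and $W'$ *equivalent* if $\delta\asymp\delta'$ and $\rho\lesssim\delta$. This forces $s\asymp s'$, so it is an equivalence relation. By (3.1) and Lemma 3.2(3), the change of coordinates between equivalent windows is bounded in both directions. It therefore converges to an invertible affine map.

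A sequence of functions is *adapted* to $W$ if it is $O(e^{-c|u|})$ on $\Omega$ and converges almost everywhere on $\Omega_W$. The limit is its *profile*. The sequence is *smoothly adapted* if both it and its $(y,u)$-gradient are $O(e^{-c|u|})$ and converge locally uniformly in the interior of $\Omega_W$. Both notions are invariant under equivalence.

### 3.2 Classes of neurons

A sharp neuron is a *step* if $\tau_j/\varepsilon_j\to+\infty$, and then we put $s_j=\tau_j$. Otherwise it is a *cap*, and we put $s_j=\varepsilon_j$. Its window is $(\omega_j,s_j,\varepsilon_j)$.

Sharp neurons with equivalent windows form a *class*. A class contains only steps or only caps. In each class $K$ fix a representative $\sigma_K$, with window $W_K=(\omega_K,s_K,\varepsilon_K)$ and coordinate $u_K$. For a step class, $\sigma_K=\sigma(u_K)$. The soft neurons and the constant function form one more class, to which we assign a constant cap window.

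For a step class, let $L_K$ be the span of the differences $\sigma_j-\sigma_K$, $j\in K$. For any other class, let $L_K$ be the span of its members.

**Lemma 3.3.** *Each $L_K$ has a basis that is smoothly adapted to $W_K$ and has linearly independent profiles.*

*Proof.* For the soft class, write the inner parameters as $\pi(t_k)$ with $t_k\to t$, and take the frame of $V(t_k)$.

For a step class, work in the coordinates of $W_K$. The other members are $\sigma(\ell_j)$, where $\ell_j=\alpha_ju+\beta_j\cdot y+\gamma_j$ has convergent coefficients and $\lim\alpha_j>0$. By (3.3), all rescaled domains lie in a fixed set $\Pi=\{|y|^2\le C(1+|u|)\}$. Let $\mathfrak B$ consist of the holomorphic functions on a complex neighborhood of $\Pi$ of small fixed radius that are real on $\Pi$ and have finite norm $\sup e^{c|\operatorname{Re}u|}|\phi|$, with $c$ small.

Let the coefficients of $\ell_j$ range over a small complex neighborhood of their limit. For large $|\operatorname{Re}u|$, the ratio $\operatorname{Re}\ell_j/\operatorname{Re}u$ is bounded below by a positive constant. On the remaining bounded region, $\ell_j$ is nearly real and avoids the poles of $\sigma$. Hence $\sigma(\ell_j)-\sigma(u)$ is bounded in $\mathfrak B$. Being pointwise holomorphic in the coefficients, it is an analytic $\mathfrak B$-valued function of them.

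These functions are independent along our sequence by (LI). Lemma 2.1 now gives a basis of $L_K$ that converges in $\mathfrak B$ to independent functions. They remain independent on $\Omega_{W_K}$ by the identity theorem. Cauchy's estimates give the assertions about gradients.

For a cap class, the members are multiples of $e^{\ell_j}/(1+q_je^{\ell_j})$. Here $\ell_j=\alpha_ju+\beta_j\cdot y$, the parameters $(\alpha_j,\beta_j,q_j)$ converge, $\lim\alpha_j>0$ and $\lim q_j\ge0$. The same argument applies to these functions on $\Pi\cap\{u\le1\}$. ∎

### 3.3 A localized basis

One more basis function is needed for each step class. Order these classes so that $\varepsilon_K$ is non-increasing. For $K'$ earlier than $K$ put
$$\delta_{KK'}=\varepsilon_{K'}+\rho(W_K,W_{K'}).$$

- If $\delta_{KK'}\gtrsim s_K$ for all earlier $K'$, set $\chi_K=\sigma_K$ and $\delta_K=s_K$.
- Otherwise choose an earlier class $K^-$ minimizing $\delta_{KK'}$, and set $\chi_K=\sigma_K-\sigma_{K^-}$ and $\delta_K=\delta_{KK^-}=o(s_K)$.

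Assign to $\chi_K$ the window $(\omega_K,s_K,\delta_K)$. In both cases,
$$\varepsilon_K=o(\delta_K),\qquad\delta_{KK'}\gtrsim\delta_K\quad\text{for all earlier }K'. \tag{3.5}$$
In the second case the first relation holds because $W_K$ and $W_{K^-}$ are not equivalent.

The windows of the one or two neurons in $\chi_K$ are nested in the window of $\chi_K$. By Lemma 3.2(3), such a neuron converges to a continuous function if its width $\varepsilon$ is comparable to $\delta_K$, and to the indicator of a half-space otherwise. The same lemma shows that $\chi_K$ is adapted. In the first case this uses $u\le1$.

The $\chi_K$ and the bases from Lemma 3.3 together form a basis $\phi_0,\dots,\phi_n$ of $V_\theta$. Let $v_i$ and $u_i$ be the volume and the normal coordinate of the window of $\phi_i$.

**Proposition 3.4 (Localized basis).** *The Gram matrix $G_{ij}=\langle\phi_i,\phi_j\rangle$ satisfies $|G_{ij}|\lesssim\min(v_i,v_j)$, and $(G_{ij}/\sqrt{v_iv_j})$ converges to a positive definite matrix.*

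*Proof.* The bound holds because $\phi_i$ is bounded and $\int|\phi_i|\,d\mu\lesssim v_i$.

*Inequivalent windows.* We show $G_{ij}=o(\sqrt{v_iv_j})$. By the bound we may assume $v_i\asymp v_j$, and by symmetry $\delta_j\le\delta_i$. Either $\rho/\delta_i\to\infty$, or the second window is nested in the first and $\delta_j=o(\delta_i)$. In both cases Lemma 3.2 gives $|u_j|\to\infty$ almost everywhere in the first window. Dominated convergence yields $G_{ij}=o(v_i)$.

*Equivalent windows.* The limit matrix is thus block diagonal. Up to positive scalings, each block is the Gram matrix of the profiles in one equivalence class of windows. It remains to show that these profiles are independent.

Consider a vanishing linear combination. An equivalence class contains the window of at most one $L_K$. If no $\chi_K$ occurs, the combination is therefore trivial by Lemma 3.3. Otherwise let $K$ be the last class for which $\chi_K$ has a non-zero coefficient, and use the window of $\chi_K$. By (3.5), $\sigma_K$ converges to $\mathbf 1_{u>0}$.

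Every other term is either a continuous profile or the limit of some $\sigma_{K'}$ with $K'$ earlier than $K$ and $W_{K'}$ nested in this window. Such a limit jumps along $\{u=0\}$ only if $\varepsilon_{K'}=o(\delta_K)$ and $B=o(\delta_K)$, in the notation of Lemma 3.2. Part (1) of that lemma would then give $\delta_{KK'}=o(\delta_K)$, contrary to (3.5). So the jump of $\sigma_K$ is not cancelled, a contradiction. ∎

**Corollary 3.5.** *The coefficients in $\Psi_\theta=\sum_ic_i\phi_i$ are bounded.*

*Proof.* By (2.1), $\sum_j(G_{ij}/v_i)c_j=\langle f_k,\phi_i\rangle/v_i=O(1)$. The matrix $(G_{ij}/v_i)$ is bounded, and its determinant $\det G/\prod_i v_i$ is bounded away from zero. Apply Cramer's rule. ∎

In particular, the soft part $R_k\in V(t_k)$ of $\Psi_\theta$ converges in $C^2(\Omega)$ to some $R\in V(t)$. We will show that $(t,R)$ is the configuration required in Proposition 2.5.

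## 4 Diverging weights force an exceptional target

We magnify the largest region occupied by a sharp neuron. In this region we first exclude jumps and then exclude concentration at the boundary. Both arguments use that applying an affine vector field to any group of neurons gives an element of $T_\theta$.

### 4.1 Normalization

Let $j_0$ be a sharp neuron with maximal $s_j$, and put
$$h=s_{j_0},\qquad \xi_0=\xi_{\omega_{j_0}},\qquad W_0=(\omega_{j_0},h,h).$$
The functions $g_k=f_k-R_k$ converge in $\mathcal C$ to $r=f-R$. Define
$$m=\begin{cases}1,&d=1,\\|g_k(\xi_0)|+\sqrt h,&d\ge2,\end{cases}\qquad N(x)=1+\frac{|x-\xi_0|}{\sqrt h}.$$
Then $|g_k|\lesssim mN$. For a sharp class $K$ let $\Psi_K=\sum_{j\in K}a_j\sigma_j$ and $N_K=N(\xi_{\omega_K})$.

**Lemma 4.1.** *For each sharp class, $\Psi_K/(mN_K)=A_K\sigma_K+\phi_K$, where $\phi_K$ is smoothly adapted to $W_K$, the number $A_K$ is bounded, and $A_K=0$ for cap classes. In particular,*
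$$|\Psi_K|\lesssim mN_K\exp(-cz_{\omega_K}/s_K). \tag{4.1}$$

*Proof.* Let $i,j$ run over the basis functions that come from sharp classes. Let $N_i$ be the value of $N$ at the boundary point $\xi_\omega$ of the window of $\phi_i$. All these windows have $s\le h$, so (3.3) gives
$$N(x)\lesssim N_i(1+|u_i|),\qquad N_i\lesssim N(x)(1+|u_i|).$$
Consequently $|\langle g_k,\phi_i\rangle|\lesssim mN_iv_i$ and $|G_{ij}|N_j/N_i\lesssim v_i$. By (2.1),
$$\sum_j\frac{G_{ij}N_j}{v_iN_i}\,\frac{c_j}{mN_j}=\frac{\langle g_k,\phi_i\rangle}{mN_iv_i}.$$
The matrix and the right side are bounded. The determinant is a principal minor of the normalized Gram matrix, so it is bounded away from zero. Hence $|c_j|\lesssim mN_j$. Since $N_{K^-}\asymp N_K$, the decomposition follows. The bound (4.1) follows from $\varepsilon_K\le s_K$. ∎

There are four kinds of sharp classes.

- *Far classes* have $N_K\to\infty$. By (4.1) and (3.1), $|\Psi_K|/m\lesssim N_K\exp(-c|x-\xi_{\omega_K}|^2/h)$. This is $O(N(x))$, and it tends to zero uniformly where $N(x)$ is bounded. All other classes have windows nested in $W_0$.
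- *Small classes* have bounded $N_K$ and $s_K=o(h)$. By Lemma 3.2(3), $z_{\omega_K}/h$ converges to a non-constant affine function. This function is non-negative on $\Omega_{W_0}$ and hence positive in the interior. By (4.1), $\Psi_K/m$ is bounded and tends to zero locally uniformly in the interior.
- At most one *cap class* has bounded $N_K$ and $s_K\asymp h$, since its window is equivalent to $W_0$. Put $U_k=\Psi_K/m$ for this class, or $U_k=0$ if there is none. Then $U_k$ is smoothly adapted to $W_0$, with profile $U$.
- *Principal classes* are the step classes with bounded $N_K$ and $s_K\asymp h$.

Let $\gamma_k$ be $g_k/m$ minus the terms $\Psi_K/m$ of all far and small classes. Then
$$\frac{f_k-\Psi_\theta}m=\gamma_k-U_k-\sum_{K\text{ principal}}\frac{\Psi_K}m, \tag{4.2}$$
and every term is $O(N)$. In the interior of $\Omega_{W_0}$, $\gamma_k$ converges locally uniformly to a continuous function $\gamma$.

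If $h\not\to0$, then $\gamma$ is a positive multiple of $r$, written in the limit coordinates. If $h\to0$ and $\xi=\lim\xi_0$, then Taylor's formula (or continuity, for $d=1$) gives
$$\gamma=\gamma_*+\beta\cdot y,\qquad\gamma_*=\lim\frac{g_k(\xi_0)}m,\qquad\beta=\Big(\lim\frac{\sqrt h}m\Big)\nabla_Tr(\xi). \tag{4.3}$$

### 4.2 Critical points do not develop jumps

**Lemma 4.2.** *The sum over principal classes in (4.2) tends to zero almost everywhere on $\Omega_{W_0}$. Moreover, let $K$ be principal and let $H$ be the limit of $\{u_K=0\}$ in the coordinates of $W_0$. Then*
$$\int_{H\cap\Omega_{W_0}}(\gamma-U)\,\ell\,p\,d\mathcal H^{d-1}=0\qquad\text{for all affine }\ell.$$

*Proof.* **Clusters.** Choose a principal class with the largest $\varepsilon_K$ as a *leader*. Its *cluster* consists of all principal classes whose windows are nested in $W_K$. Remove this cluster and repeat. Distinct leaders satisfy $\rho/(\varepsilon_K+\varepsilon_{K'})\to\infty$, so Lemma 3.2(2) applies to them in either order. All members of a cluster have the same limit hyperplane $H$.

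Fix a cluster, and use the coordinates $(y,u)$ of its leader's window $(\omega,s,\varepsilon)$. The limit domain is $D\times\mathbb R$. Let $S_k$ be the sum of $\Psi_K/m$ over the cluster. By Lemmas 4.1 and 3.2(3), there are numbers $A_k\to A\in\mathbb R$ such that $S_k-A_k\sigma(u)$ is adapted. Let $S$ be the almost everywhere limit of $S_k$.

We have $|\partial_uS_k|\lesssim\sum_K(\varepsilon/\varepsilon_K)e^{-c|u_K|}$. Also $\partial_uu_K\asymp\varepsilon/\varepsilon_K$ and $|u|\lesssim1+|u_K|$. Hence, for a smaller $c$,
$$\int e^{c|u|}|\partial_uS_k(y,u)|\,du\lesssim1 \tag{4.4}$$
uniformly in $y$, where the integral runs over the fibre of the rescaled domain.

**The background does not depend on $u$.** Put $\Gamma_k=(f_k-\Psi_\theta)/m+S_k$, so that $|\Gamma_k|\lesssim1+|u|$. The cap window $(\omega,s,s)$ is equivalent to $W_0$, and its coordinates are $(y,\varepsilon u/s)\to(y,0)$. So $\gamma_k-U_k$ converges to the restriction of $\gamma-U$ to $H$, which is a function of $y$.

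Every other cluster has the form $A_k'\sigma(u')+O(e^{-c|u'|})$, and $u'\to\pm\infty$ by Lemma 3.2(2). Therefore, for almost every $y\in D$,
$$\Gamma_k(y,u)\to\Gamma(y)\quad\text{locally uniformly in }u,$$
where $\Gamma$ is bounded.

**The dilation identity.** For functions $Z=A\mathbf 1_{u>0}+O(e^{-c|u|})$ define
$$E(Z)=\int_D\int_{\mathbb R}\big[(Z-\Gamma)^2-(A\mathbf 1_{u>0}-\Gamma)^2\big]\,du\;p(y)\,dy.$$
We claim that $E(S)=0$. Since $u\,\partial_uS_k\in T_\theta$, (2.1) gives $\int I_k(y)\,dy=0$, where
$$I_k(y)=\int(\Gamma_k-S_k)\,u\,\partial_uS_k\;p\,du.$$
By (4.4) and (3.3), $|I_k(y)|\lesssim e^{-c|y|^2}$, and $I_k(y)\to0$ for $y\notin D$. For almost every $y\in D$, (4.4) lets us replace $\Gamma_k$ and the density by their limits $\Gamma(y)$ and $p(y)$, with error $o(1)$.

The function $F_k=(S_k-\Gamma)^2-(A_k\mathbf 1_{u>0}-\Gamma)^2$ decays exponentially, and $uF_k$ is continuous at $u=0$. Integration by parts gives
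$$I_k(y)=-\frac{p(y)}2\int u\,\partial_uF_k\,du+o(1)=\frac{p(y)}2\int F_k\,du+o(1).$$
Dominated convergence proves the claim.

**Comparison with a single neuron.** Testing (2.1) with $S_k-A_k\sigma(u)$ gives, in the limit,
$$\iint(\Gamma-S)(S-A\sigma)\,p=0.$$
Together with $E(S)=0$, this yields
$$E(A\sigma)=E(S)+\iint(S-A\sigma)^2p=\iint(S-A\sigma)^2p.$$
We can also compute $E(A\sigma)$ directly. The function $\sigma-\mathbf 1_{u>0}$ is odd, and $\sigma^2-\sigma=-\sigma'$. Hence $\int(\sigma-\mathbf 1_{u>0})\,du=0$ and $\int(\sigma^2-\mathbf 1_{u>0})\,du=-1$, so
$$E(A\sigma)=-A^2\int_Dp\,dy.$$
The first expression is non-negative and the second is non-positive. Thus $A=0$ and $S=0$.

**Conclusion.** This applies to every cluster. The bound $|S_k|\le|A_k|+Ce^{-c|u|}$ now shows that $S_k\to0$ on $\Omega_{W_0}\setminus H$, which is the first assertion. It also follows that the other clusters do not contribute to $\Gamma$, so $\Gamma=(\gamma-U)|_H$. Finally, testing (2.1) with $\ell(y)\sigma'(u)$ gives $\int_D\Gamma\ell p\,dy=0$. ∎

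### 4.3 Proof of Proposition 2.5

**The case $h\not\to0$.** Caps have $s_j\to0$, so $U=0$ and $j_0$ belongs to a principal class. Also $m\asymp1$ and $N$ is bounded. By Section 4.1 and Lemma 4.2, $f_k-\Psi_\theta\to r$ boundedly and almost everywhere.

Since $T(t_k)\subset T_\theta$, the configuration $(t,R)$ is stationary for $f$. Testing (2.1) with $\sigma_{j_0}$ gives the first condition in (E2), and Lemma 4.2 gives the second.

**The case $h\to0$.** Every sharp basis function is bounded and tends to zero in the interior of $\Omega$. By Corollary 3.5, $f_k-\Psi_\theta\to r$ in $L^2(\mu)$, so $(t,R)$ is again stationary.

In the coordinates of $W_0$ the density tends to a constant. By Lemma 4.2, the residual (4.2) tends to $\gamma-U$ almost everywhere, and it is $O(1+|u|)$. Put $\zeta=1-u$ and change $y$ linearly so that $\Omega_{W_0}=\{|y|^2\le2\zeta\}$. The function $\gamma$ keeps the form $\gamma_*+\beta\cdot y$, with $\beta$ transformed invertibly.

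Test (2.1) with $U_k$ and with $X\cdot\nabla U_k$, where $X$ is an affine vector field. In the limit,
$$\int(\gamma-U)U=0,\qquad\int(\gamma-U)\,X\cdot\nabla U=0, \tag{4.5}$$
with integrals over the paraboloid. Note that
$$(\gamma-U)X\cdot\nabla U=X\cdot\nabla(\gamma U-U^2/2)-U\,X\cdot\nabla\gamma.$$
If $X$ is tangent to the boundary, the divergence theorem and (4.5) therefore give
$$\frac{\operatorname{div}X}2\int U^2+\int U\,X\cdot\nabla\gamma=0.$$
The dilation $X=(y,2\zeta)$ and the shear $X=(\beta,\beta\cdot y)$ are both tangent. They yield
$$\frac{d+1}2\int U^2+\int U\,\beta\cdot y=0,\qquad|\beta|^2\int U=0.$$
If $\beta=0$, the first identity gives $U=0$. If $\beta\ne0$, then $\int U=0$, so $\int U\,\beta\cdot y=\int U\gamma=\int U^2$. Again the first identity gives $U=0$.

Next we show $\gamma=0$. If $j_0$ is a step, apply Lemma 4.2 with $H=\{u=0\}$ and $\ell=\gamma$. It shows that $\gamma$ vanishes on $H$, and $\gamma$ depends only on $y$. If $j_0$ is a cap, then $\sigma_{j_0}'$ is a multiple of $e^u/(1+qe^u)^2$ with $q>0$ bounded. Testing (2.1) with $\gamma$ times this function shows that $\gamma^2$ has integral zero against a positive weight.

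Now use (4.3). Since $\gamma_*=0$ and $m$ is bounded, $r(\xi)=0$. For $d\ge2$, the equation $\gamma_*=0$ also gives $\sqrt h/m\to1$, so $\beta=0$ implies $\nabla_Tr(\xi)=0$. This is (E3). ∎

## 5 Existence of many efficient minimizers

### 5.1 No deterministic bound (Proof of Theorem 1.5(1))

Choose $\theta^1,\dots,\theta^M\in\mathcal E_n$ whose $Mn$ inner parameters are distinct up to sign. Adjust the output biases so that $\langle\Psi_{\theta^l},1\rangle=0$. Let $Z_l$ be spanned by the functions $x^\alpha\sigma^{(i)}(w_j\cdot x+b_j)$ with $|\alpha|,i\le2$, taken over the neurons of $\theta^l$.

By (LI), the sum $\mathbb R1+Z_1+\dots+Z_M$ is direct. It therefore contains a function $f$ with $\langle f,1\rangle=0$ and $f-\Psi_{\theta^l}\perp Z_l$ for every $l$. The residual at $\theta^l$ is then orthogonal to all first and second parameter derivatives of the response.

So $\theta^l$ is critical, and its Hessian is twice the Gram matrix of the first derivatives. This matrix is positive definite by (LI). The $M$ responses are distinct, and by the implicit function theorem these minima persist for all targets near $f$. ∎

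### 5.2 A singular target (Proof of Theorem 1.5(2))

For $\eta=(\tau,\varepsilon)$ with $\varepsilon>0$, let $\sigma_\eta(x)=\sigma((x-\tau)/\varepsilon)$ and $\bar\sigma_\eta=\sigma_\eta-\langle\sigma_\eta,1\rangle$. Minimizing the cost over the two outer weights leaves
$$\|f-\langle f,1\rangle\|^2-Y(\eta)^2,\qquad Y(\eta)=\frac{\langle f,\bar\sigma_\eta\rangle}{\|\bar\sigma_\eta\|}.$$
Every local maximum of $|Y|$ with $Y\ne0$ thus gives a local minimum of $J_f$ in $\mathcal E_1$.

By (LI), the integrals of a function $\chi\in C_c^\infty((\tfrac12,1))$ against $1,\sigma',x\sigma',\sigma'',x\sigma'',x^2\sigma''$ can be prescribed freely. Choose $\chi$ with integral zero such that $F(\eta)=\int\chi\sigma_\eta\,dx$ has a non-degenerate local maximum at $(0,1)$. Fix a closed disc $\mathcal D\subset\{\varepsilon>0\}$ around this point with $\max_{\partial\mathcal D}F<F(0,1)$. Define
$$f_0(x)=\sum_{k\ge1}\alpha_k\chi(x/\lambda_k),\qquad\alpha_k=(-1)^kk!,\quad\lambda_k=(k!)^{-4}.$$
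The summands have disjoint supports, so $f_0$ lies in $L^2(\mu)$ and is smooth outside the origin.

Let $f=f_0+\mathbf g$ and $\kappa=\langle\mathbf g,\mathbf 1_{x>0}-\tfrac12\rangle$. By universality, $\kappa\ne0$ almost surely. Uniformly in $\eta\in\mathcal D$, the function $\bar\sigma_{\lambda_k\eta}$ is within $O(\lambda_k)$ of $\mathbf 1_{x>0}-\tfrac12$ in $L^1$, and its $L^2$ norm is $\tfrac12+O(\lambda_k)$. The numerator of $Y(\lambda_k\eta)$ has three parts:

- The function $\mathbf g$ and the summands with index below $k$ contribute $\kappa+O((k-1)!\,\lambda_k)$.
- The $k$-th summand contributes $\alpha_k\lambda_kF(\eta)/2$.
- The later summands contribute $O(\sum_{j>k}|\alpha_j|\lambda_j)=o(|\alpha_k|\lambda_k)$.

Hence, uniformly on $\mathcal D$,
$$Y(\lambda_k\eta)=2\kappa+\alpha_k\lambda_k\big(F(\eta)+o(1)\big).$$
For every large $k$ with $\alpha_k\kappa>0$, the function $|Y|$ therefore has a positive local maximum in the interior of $\lambda_k\mathcal D$. This gives infinitely many efficient local minima.

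Benning and Dereich (2025, Theorem 1.7) show that the cost is almost surely Morse on the efficient domain under two conditions. The input distribution must have compact support with non-empty interior, and $\langle\phi,f\rangle$ must be Gaussian with positive variance for every continuous $\phi$ that is not identically zero on that support. Both hold here, so all these minima are non-degenerate. ∎
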